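# Exact Minimax Bounds for Varying Coefficients in the Presence of a Time Trend

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study varying coefficient models in which calendar time is one of the smoothing variables, as in the implied volatility model left open by Yang, Härdle and Park (2002). The covariates come from a nondegenerate stationary reversible diffusion on a cube, with known law, observed $n$ times over a span $N$, where $\log^{20}n\le N\le n$. The errors are Gaussian and independent of the covariates, and the time trend has $\alpha$ square integrable derivatives. We find the minimax rates for estimating a coefficient and for testing its constancy, and hence the spans at which the classical rates become unattainable. When the trend dominates the estimation error, we also find exact minimax constants. The trend may be deterministic, may react to the covariates at once or after a short delay, or may anticipate them. Anticipation leaves the rate for an immediately reacting trend unchanged, but asymptotically lengthens the best equal-tailed fixed-length confidence interval by exactly the factor $\sqrt{2\alpha}$. The design enters the constants through a Dirichlet form, and the oracle property can fail.

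KEY WORDS: Dirichlet form; Exact constant; Minimax lower bound; Oracle property; Persistent covariates; Test of constancy

## 1 INTRODUCTION

Varying coefficient models (Hastie and Tibshirani 1993) keep the response linear in a set of regressors and let the slopes be smooth functions of other variables. Yang, Härdle and Park (2002), henceforth YHP, gave each slope its own smoothing variable. For geometrically mixing data they obtained the univariate rate of estimation and a test of constancy. They also remarked that a constant coefficient is root-$n$ estimable. Their Section 2 ends by asking for a treatment of the implied volatility model

$$Y_t=c+a_1(r_t)M_t+a_2(r_t)M_t^2+a_3(r_t)M_t^2I_{\{M_t<0\}}+b_1(t)\tau_t+b_2(t)\tau_t^2+\varepsilon_t,\tag{1}$$

with interest rate $r_t$, moneyness $M_t$ and maturity $\tau_t$.

One feature of (1), that several coefficients share a smoothing variable, is now well understood (Xue and Yang 2006; Lee, Mammen and Park 2012). So is efficient estimation of constant coefficients (Yang and Park 2014). A second feature is that time is itself a smoothing variable. For a given contract, $c+b_1(t)\tau_t+b_2(t)\tau_t^2$ is an unknown smooth trend. Interest rates and moneyness move continuously, so a trend can imitate much of their effect. We therefore consider

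$$Y_i=b(i/n)+\sum_{s=1}^d f_s(X_{is})T_{is}+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$

where the covariates are read from a stationary diffusion at times $iN/n$. For $N=n$ they mix as in Assumption A2 of YHP. For smaller $N$ the mixing coefficient at lag $k$ is bounded by $Ce^{-ckN/n}$.

We determine how far the conclusions of YHP extend to (2), under the conditions summarized in the abstract. The minimax rates for a varying coefficient, for a constant coefficient and for testing constancy each equal the classical rate plus one common term $\rho_n$. Our main result, Theorem 2, gives exact constants for estimation when $\rho_n$ dominates. They depend on what the trend is allowed to know about the covariates. They do not depend on the smoothness of the coefficients.

Confounding between a regressor and a smooth term was studied by Rice (1986). Phillips (2002) showed that fitting many trend terms slows estimation with integrated series. Dong and Linton (2018) gave limit theory for additive models containing time and nonstationary regressors. The closest lower bounds concern a linear slope under spatial confounding. Datta and Stein (2025) characterize its consistent estimability for Gaussian fields, using differencing estimators, and Huang (2026) finds a minimax rate in a spectral model. We know of no earlier exact minimax constant for (2), even for a single constant slope.

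Several tools are borrowed. Our interval criterion is that of Huber (1968), and the balance of bias and variance follows Donoho (1994) and Armstrong and Kolesár (2018). The prior for deterministic trends is in the tradition of Pinsker (1980) and Golubev and Härdle (2000). The ratio $2\alpha$ is classical in the comparison of filtering with smoothing (see Yovits and Jackson 1955). It is also the ratio of two sharp constants for intermediate derivatives (Taikov 1968; Lunev and Oridoroga 2009). Here we show that it governs a minimax problem over all estimators and all nonlinear reactions of the trend.

Section 2 treats estimation and Section 3 testing. Section 4 works out examples. The assumptions and proofs are in the Appendix.

## 2 ESTIMATION UNDER AN UNKNOWN TREND

Let $Z(u)=(\xi(u),U(u))$, $u\in\mathbb R$, be a stationary reversible diffusion on a unit cube, with transition operators $P_u$. Put $\Delta=N/n$ and $Z_i=Z(i\Delta)$. We observe $(Z_i,Y_i)$, $1\le i\le n$. Each $X_s$ is a coordinate of $\xi$, with repetitions allowed, and each $T_s$ is a known function of $U$. Write $f=(f_1,\dots,f_d)$ and $g_f(Z)=\sum_sf_s(X_s)T_s$. The $f_s$ lie in a Hölder ball of order $\beta\ge1$. Those with $s$ in a given, possibly empty, set $\mathcal C$ are known to be constant, and all vectors $f$ below obey this restriction.

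For an integer $\alpha\ge1$, every realization of the trend has an absolutely continuous $(\alpha-1)$-th derivative and satisfies $\int_0^1(b^{(\alpha)})^2\le L^2$. We distinguish three classes, each with its own time scale $\kappa_n$.

| Class | $b(t)$ may depend on | $\kappa_n$ |
|---|---|---|
| $\mathcal B_{\rm ant}$ | the whole path of $Z$ | $n^{-1/(2\alpha)}$ |
| $\mathcal B_D$ | $\{Z(u):u\le N(t-D)\}$ | $\max\{D,n^{-1/(2\alpha)}\}$ |
| $\mathcal B_{\rm det}$ | nothing random | $n^{-1/(2\alpha+1)}$ |

The delay $D$ is a fraction of the observation period, with $0\le D\le n^{-2/(4\alpha+1)}$. Define

$$\rho_n=(nN\kappa_n)^{-1/2}.$$

The target is $\Lambda(f)=\sum_sf_s(x_s)t_s$ for fixed $x_s\in(0,1)$ and $(t_1,\dots,t_d)\ne0$. This covers single coefficients and the prediction function of YHP. Its classical rate is $r_n^0=n^{-1/2}$ if $t_s=0$ for all $s\notin\mathcal C$, and $r_n^0=n^{-\beta/(2\beta+1)}$ otherwise.

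Fix $\gamma\in(0,1/2)$. The *minimax radius* $r_n$ is the infimum of the $r$ for which some estimator satisfies

$$P\{\hat\Lambda-\Lambda(f)>r\}\le\gamma,\qquad P\{\hat\Lambda-\Lambda(f)<-r\}\le\gamma$$

for all $f$ in the Hölder ball and all trends in the class. Procedures may use $\sigma$, the law of $Z$ and the parameters of the classes.

We now describe the estimator. Choose an integer lag $\ell$ and put

$$\kappa=\ell/n,\qquad \eta^2=N\kappa,\qquad P=P_{\eta^2},\qquad \nabla y_i=y_i-y_{i-\ell}.$$

Let $\mathcal S$ consist of the $f$ whose components are cosine polynomials of degree at most $J=\lceil\sqrt n\log n\rceil$. Give $\mathcal S$ the squared norm $Q(f)=\langle g_f,(1-P^2)g_f\rangle$, with the inner product taken under the stationary law. Identify $f\in\mathcal S$ with its coordinates in a $Q$-orthonormal basis, so that $g_f=\phi^Tf$ for a vector of functions $\phi$. With $\phi_i=\phi(Z_i)$, the innovations $e_i=\phi_i-P\phi(Z_{i-\ell})$ satisfy

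$$Ee_ie_i^T=Ee_i\nabla^\alpha\phi_i^T=\mathbf I.\tag{3}$$

Take $K=\lceil\log n\rceil$ successive index intervals $I_1,\dots,I_K$, of lengths $n_k$. The first $K-1$ have length $\lfloor n/\log^2n\rfloor$. A gap of that length precedes each interval and follows the last. The interval $I_K$ takes the remaining $n(1-o(1))$ indices. Starting from $\hat f_0=0$, set

$$\hat f_k=\hat f_{k-1}+n_k^{-1}\sum_{i\in I_k}e_i\nabla^\alpha(Y_i-\phi_i^T\hat f_{k-1}).\tag{4}$$

Let $\mathcal K$ be a bounded, compactly supported kernel of order exceeding $\beta$, and let $h=n^{-1/(2\beta+1)}$. Define $\mathbf u\in\mathcal S$ by

$$\mathbf u^Tf=\Lambda_h(f):=\sum_st_s\int h^{-1}\mathcal K\{(x-x_s)/h\}f_s(x)\,dx,\qquad f\in\mathcal S.$$

A *filter* is a finitely supported real sequence $(v_j)_{j\in\mathbb Z}$ with

$$\sum_{j=0}^{\alpha-1}(-1)^j\binom{\alpha-1}{j}v_j=1.\tag{5}$$

Put $\psi_i=\sum_jv_j\mathbf u^Te_{i-j\ell}$ and $\mathbf u'=\mathbf u-E\psi_i\nabla^\alpha\phi_i$. Our estimator is

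$$\hat\Lambda=\mathbf u^T\hat f_{K-1}+n_K^{-1}\sum_{i\in I_K}(\psi_i+\mathbf u'^Te_i)\nabla^\alpha(Y_i-\phi_i^T\hat f_{K-1}),\tag{6}$$

clipped to the range of $\Lambda$ on the Hölder ball. For the filter $v_j=I_{\{j=0\}}$, (6) equals $\mathbf u^T\hat f_K$.

**Theorem 1** *Under assumptions B1–B4 of the Appendix, $r_n\asymp r_n^0+\rho_n$ for each of the three classes. The lower bound holds for all $1\le N\le n$.*

The exact constants involve the Dirichlet form $\mathcal E(g)=\lim_{u\downarrow0}\mathcal E_u(g)$, where $\mathcal E_u(g)=u^{-1}E\{g(Z(u))-g(Z(0))\}^2$. Define

$$R=\sup\{\Lambda(f)^2:\ \mathcal E(g_f)\le1\},$$

the supremum being over $f$ with components in $H^1[0,1]$. By Lemma A.1, $0<R<\infty$. With $z_\gamma=\Phi^{-1}(1-\gamma)$, let

$$a_n=\frac{z_\gamma\sigma}{\sqrt n},\qquad c_\alpha=\frac1{\sin(\pi/2\alpha)},\qquad\Theta_n(c,D)=\inf_{\lambda>0}\frac{a_n^2+L^2\lambda^{2\alpha}}{D+c\lambda}.$$

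**Theorem 2** *Assume B1–B4 and $\rho_n/r_n^0\to\infty$.*

*(a) For $\mathcal B_{\rm ant}$,* $\ r_n^2\sim (R/N)\,\Theta_n\big(c_\alpha/(2\alpha),0\big)$.

*(b) For $\mathcal B_D$,* $\ r_n^2\sim (R/N)\,\Theta_n(c_\alpha,D)$.

*(c) For $\mathcal B_{\rm det}$,*

$$\inf_{\hat\Lambda}\sup_{f,b}E\{\hat\Lambda-\Lambda(f)\}^2\sim\frac{\pi\alpha}{\alpha+1}\,\frac{\sigma^2R\,\Omega_n}{nN},\qquad\Omega_n^{2\alpha+1}=\frac{\pi\alpha(2\alpha+1)}{\alpha+1}\,\frac{nL^2}{\sigma^2}.$$

Elementary minimization gives

$$\Theta_n(c,0)=\frac{2\alpha}{c}\,(2\alpha-1)^{1/(2\alpha)-1}L^{1/\alpha}a_n^{2-1/\alpha}.$$

Hence, under the conditions of Theorem 2,

$$r_n(\mathcal B_{\rm ant})/r_n(\mathcal B_0)\to\sqrt{2\alpha}.$$

An analysis that conditions on the covariates and then takes the worst trend works in $\mathcal B_{\rm ant}$. For $\alpha=2$ its best interval is twice as long as necessary if the trend cannot see the future. When $Dn^{1/(2\alpha)}\to\infty$, part (b) reduces to $r_n^2\sim z_\gamma^2\sigma^2R/(nND)$, which involves no smoothness parameter.

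The condition $\rho_n/r_n^0\to\infty$ means $N\kappa_n\to0$ for a constant coefficient. For a varying one it means $N\kappa_n=o(n^{-1/(2\beta+1)})$. If $\alpha=\beta$, the latter can occur in (a) and (b), while (c) needs $\beta>\alpha$. We do not treat longer delays, lagged responses as covariates, or attainment of the bounds when the law of $Z$ is unknown. The lower bounds hold in that last case too.

## 3 TESTING UNDER AN UNKNOWN TREND

Let $1\notin\mathcal C$. We test that $f_1$ is constant against $\inf_c\|f_1-c\|_2\ge r$, with the trend and the other coefficients unknown. Let $r_n^{\rm test}$ be the infimum of the $r$ for which some test has both error probabilities at most $\gamma$.

Divide $[0,1]$ into $m=\lceil n^{2/(4\beta+1)}\rceil$ equal cells. Let $Hf$ be the $L_2$ projection of $f_1$ on the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ that have integral zero. Our analogue of the statistic of YHP is

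$$V_n=\|H\hat f_K\|_2^2-\operatorname{tr}\Sigma,\tag{7}$$

where $\Sigma$ is the conditional covariance of $H\hat f_K$ given the path of $Z$. It is computable because (4) is linear in the responses.

**Theorem 3** *Under B1–B4, for each of the three classes,*

$$r_n^{\rm test}\asymp n^{-2\beta/(4\beta+1)}+\rho_n,$$

*and a test based on (7) attains this rate. The lower bound holds for all $1\le N\le n$.*

The first term is the classical testing rate (Ingster 1993). Suppose $\alpha=\beta$, the trend is deterministic and $N=\log^{20}n$. Then estimating a function, estimating a constant and testing constancy all have the rate $n^{-\beta/(2\beta+1)}$, up to logarithmic factors.

## 4 EXAMPLES

Model (1) has the form (2) with $\xi$ the rescaled interest rate, $M=2U-1$, and regressors $M$, $M^2$ and $M^2I_{\{M<0\}}$. Take $\alpha=\beta=2$, the smoothness used for local linear fitting. Within the range of B4, each classical rate is attainable if and only if $N$ is at least of the following order.

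| Problem and classical rate | $\mathcal B_{\rm det}$ | $\mathcal B_0$ or $\mathcal B_{\rm ant}$ |
|---|---|---|
| Varying coefficient, $n^{-2/5}$ | no restriction | $n^{1/20}$ |
| Test of constancy, $n^{-4/9}$ | $n^{4/45}$ | $n^{5/36}$ |
| Constant coefficient, $n^{-1/2}$ | $n^{1/5}$ | $n^{1/4}$ |

To illustrate $R$, let $Z$ be reflecting Brownian motion, $d=1$, $T_1=U_1$ and $\Lambda(f)=f_1(x)$. Assume the conditions of Theorem 2. Here $\mathcal E(g_f)=\int f_1^2+\frac13\int(f_1')^2$, and the Neumann Green function gives

$$R=R(x)=\sqrt3\,\cosh(\sqrt3x)\cosh\{\sqrt3(1-x)\}/\sinh\sqrt3.$$

Thus $R(1/2)\approx1.24$, whereas $R=1$ if $f_1$ is known to be constant. Letting the coefficient vary lengthens the best interval at $x=1/2$ by only about 11 percent.

Now add a term $f_2(\xi_2)(U_1+U_2)$. Minimizing $\mathcal E(g_f)$ over $f_2$ subtracts $\frac12(\int f_1)^2$ from the previous form, so $R$ becomes $R(x)+1$. No estimator of $f_1(x)$ can therefore match the minimax accuracy available when $f_2$ is known. The oracle property fails, although the two smoothing variables are independent.

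## APPENDIX: PROOFS

### Preliminaries

Only $N$ and $D$ vary with $n$. The assumptions are as follows.

B1: *$Z$ is a stationary reversible Markov process with continuous paths in $[0,1]^\nu$. For $0<u\le1$ its transition densities satisfy*

$$C^{-1}u^{-\nu/2}e^{-C|z-z'|^2/u}\le p_u(z,z')\le Cu^{-\nu/2}e^{-|z-z'|^2/(Cu)}.$$

B2: *Each $X_s$ is a coordinate of $\xi$. The $T_s$ are Lipschitz functions of $U$, and $1,T_1,\dots,T_d$ are linearly independent.*

B3: *The $\varepsilon_i$ are i.i.d. standard normal and independent of $Z$, and $\sigma,L>0$. Each $f_s$ has Hölder norm of order $\beta\ge1$ at most $L_0>0$. This norm includes the suprema of $f_s$ and its derivatives.*

B4: $\log^{20}n\le N\le n$ *and* $0\le D\le n^{-2/(4\alpha+1)}$.

B1 holds for reflecting Brownian motion. By reflection to a torus it also holds for reversible uniformly elliptic reflecting diffusions (Saloff-Coste 1992). It implies that the stationary density and the $p_u$, $u\ge1$, are bounded above and away from zero. Hence the absolute regularity and maximal correlation coefficients of $Z$ decay exponentially.

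An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. All bounds are uniform in $f$ and $b$. Every lag used below has $cn^{-1/4}\le\eta\le1$, so that $\eta J\ge1$ for large $n$.

By reversibility, $\langle g,P_ug\rangle=\int e^{-yu}d\mu_g(y)$ for a measure $\mu_g$ on $[0,\infty)$. Thus $\mathcal E_u(g)$ increases to $\mathcal E(g)=\int2y\,d\mu_g$ as $u\downarrow0$, and $Q(f)=\eta^2\mathcal E_{2\eta^2}(g_f)$. The Fourier transform of $e^{-y|u|}$ is at most $2y/\omega^2$. Plancherel's theorem therefore gives, for compactly supported $\chi$ of bounded variation,

$$E\Big\{\int g(Z(Nt))\,d\chi(t)\Big\}^2\le N\mathcal E(g)\int\chi^2.\tag{A.1}$$

Let $\theta_{sj}$, $j\ge0$, be the cosine coefficients of $f_s$.

**Lemma A.1** *Uniformly in $0<u\le4$,*

$$\mathcal E_u(g_f)\asymp\sum_{s,j}\min\{u^{-1},(1+j)^2\}\theta_{sj}^2.$$

*In particular, $\mathcal E(g_f)\asymp\sum_s\|f_s\|_{H^1}^2$.*

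**Proof.** By B1, $p_u$ lies between constant multiples of the reflecting Brownian kernels at times $cu$ and $Cu$. These are diagonal in the tensor cosine basis. Hence $\mathcal E_u(g)\asymp\sum_{\mathbf j}\min(u^{-1},|\mathbf j|^2)\hat g_{\mathbf j}^2$. Write

$$g_f=G_0(U)+\sum_k\sum_{j\ge1}\sqrt2\cos(\pi j\xi_k)G_{kj}(U),$$

where $G_0=\sum_s\theta_{s0}T_s$ and $G_{kj}=\sum_{s:X_s=\xi_k}\theta_{sj}T_s$. The terms involve disjoint sets of frequencies. The contribution of term $(k,j)$ lies between $\min(u^{-1},j^2)\|G_{kj}\|_2^2$ and this quantity plus $\|G_{kj}\|_{H^1}^2$. That of $G_0$ lies between $\frac14\|G_0-\int G_0\|_2^2$ and $\|G_0\|_{H^1}^2$. By B2, each of these squared norms is comparable to the corresponding sum of squared coefficients. ■

Split $f=f^{\rm lo}+f^{\rm hi}$ into the frequencies $j\le1/\eta$ and $j>1/\eta$. Lemma A.1 gives

$$\eta^2\|f^{\rm lo}\|_{H^1}^2+\|f^{\rm hi}\|_2^2\le CQ(f).\tag{A.2}$$

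It also shows that $\sup|\phi|\le C\sqrt J/\eta$, which is polynomial in $n$.

For a fixed integer $q$, let $\Xi_i$ stack the vectors $e_{i+j\ell}$ and $\nabla\phi_{i+j\ell}$, $|j|\le q$. We take $q$ large enough for the filter in use.

**Lemma A.2** *There is an event $\mathcal G$, determined by $Z$ and with negligible complement, on which every interval $I\subset\{1,\dots,n\}$ satisfies*

$$\Big\|\sum_{i\in I}\Xi_i\Xi_i^T\Big\|\le\big(J+\sqrt{|I|/\Delta}+|I|\big)\log^5n,\tag{A.3}$$

*and, if $|I|\ge n/\log^3n$,*

$$\Big\||I|^{-1}\sum_{i\in I}\Xi_i\Xi_i^T-E\Xi_1\Xi_1^T\Big\|\le\log^{-3}n.\tag{A.4}$$

**Proof.** Divide $[0,1]$ into $J$ equal cells and put $\bar n=1+(\sqrt{|I|/\Delta}+|I|)/J$. Given the past, $X_s$ lies in a given cell $k$ steps later with probability at most $C\{1+(k\Delta)^{-1/2}\}/J$. The conditional expected number of further visits during $I$ is therefore at most $C\bar n$. By Markov's inequality and the strong Markov property, each further $\lceil2C\bar n\rceil$ visits occur with conditional probability at most $1/2$.

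Outside a negligible event, all cell counts are thus at most $C\bar n\log^2n$, for all $I$ and their shifts by at most $(q+1)\ell$. By B1 we may also assume that $|Z_i-Z_{i-\ell}|\le\bar\eta:=\eta\log n$ for all relevant $i$.

Let $f\in\mathcal S$ have $Q(f)=1$. For $|z-z'|\le\bar\eta$, with smoothing coordinates $y_s$ and $y_s'$, the square of $g_f(z')-g_f(z)$ is at most

$$C\sum_s\Big[f_s^{\rm hi}(y_s)^2+f_s^{\rm hi}(y_s')^2+\bar\eta\int_{|x-y_s|\le\bar\eta}\{(f_s^{\rm lo})'\}^2+\bar\eta^2\|f_s^{\rm lo}\|_\infty^2\Big].$$

By Jensen's inequality and B1, the same bound holds for $\{Pg_f(z)-g_f(z)\}^2$ once $f_s^{\rm hi}(y_s')^2$ is replaced by $1+\eta^{-1}\int_{|x-y_s|\le\bar\eta}(f_s^{\rm hi})^2$. The added 1 covers transitions longer than $\bar\eta$.

Sum these bounds along the path. The cellwise suprema of $(f_s^{\rm hi})^2$ add up to at most

$$2J\|f_s^{\rm hi}\|_2^2+2J^{-1}\|(f_s^{\rm hi})'\|_2^2\le CJ.$$

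An interval of length $2\bar\eta$ receives at most $C\bar\eta J\bar n\log^2n$ visits. By (A.2) the total is at most $CJ\bar n\log^4n$. Since $e_i=\nabla\phi_i-(P\phi-\phi)(Z_{i-\ell})$, this proves (A.3).

For (A.4), cut $I$ into blocks of $\lceil\log^2n/\Delta\rceil$ indices. Replace a block sum by zero if its norm exceeds $M=C(J+1/\Delta)\log^7n$. By (A.3) this happens only on a negligible event, and the expectations change by less than any power of $1/n$. By the coupling lemma of Berbee (1979), the odd blocks can be replaced by independent copies at a probability cost of $Ce^{-c\log^2n}$ per block. The same holds for the even blocks.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.4). If $W_k$ are independent centered symmetric $p\times p$ matrices with $\|W_k\|\le M$ and $\|\sum EW_k^2\|\le s^2$, then

$$P\Big(\Big\|\sum W_k\Big\|\ge x\Big)\le2p\exp\{-x^2/(2s^2+2Mx/3)\}.$$

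Our uncentered blocks are positive semidefinite. Also $\|E\Xi_1\Xi_1^T\|\le C$, since $1-P\le1-P^2$. So we may take $s^2=CM|I|$. For $x=|I|/(4\log^3n)$ the exponent has size at least $c\{(J/n+1/N)\log^{16}n\}^{-1}\ge c\log^4n$. A union bound over $I$ finishes the proof. ■

**Lemma A.3** *We have $|\mathbf u|^2\le C\{n(r_n^0)^2+\eta^{-2}\}$. If $\kappa\asymp\kappa_n$ and $\rho_n/r_n^0\to\infty$, then $\eta^2|\mathbf u|^2\to R$, and $|\mathbf u'|=o(|\mathbf u|)$ for every fixed filter.*

**Proof.** The cosine coefficients of the rescaled kernel are bounded, and their squares add up to at most $C/h$. Only frequency zero matters for $s\in\mathcal C$. Lemma A.1 and the Cauchy–Schwarz inequality give the first claim.

For the second, $\eta\to0$, and $\eta^2/h\to0$ unless $\Lambda$ involves only constants. We have

$$\eta^2|\mathbf u|^2=\sup_{f\in\mathcal S}\Lambda_h(f)^2/\mathcal E_{2\eta^2}(g_f).$$

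Fixed cosine polynomials are dense in $H^1$, so the lower limit is at least $R$.

The supremum is attained at $f^n=\eta\mathbf u/|\mathbf u|$, for which $\mathcal E_{2\eta^2}(g_{f^n})=1$. By Lemma A.1, its frequencies above $j_0$ have squared $L_2$ norm $O(j_0^{-2}+\eta^2)$. Their contribution to $\Lambda_h(f^n)$ is $O(j_0^{-1/2})+o(1)$. Every subsequence therefore has a further one along which $f^n\to f$ in $L_2$, with $f\in H^1$ and $\Lambda_h(f^n)\to\Lambda(f)$. For fixed $u>0$, monotonicity gives

$$\mathcal E_u(g_f)=\lim\mathcal E_u(g_{f^n})\le\liminf\mathcal E_{4\eta^2}(g_{f^n})\le1.$$

Thus $R\le\Lambda(f)^2\le R\,\mathcal E(g_f)\le R$. It follows that $\eta^2|\mathbf u|^2\to R$ and $\mathcal E_{4\eta^2}(g_{f^n})\to1$. The identity $(1-P^2)^2=2(1-P^2)-(1-P^4)$ now yields

$$\langle g_{\mathbf u},(1-P^2)^2g_{\mathbf u}\rangle=o(|\mathbf u|^2).\tag{A.5}$$

By the Markov property, $E\psi_i\nabla^\alpha g_f(Z_i)=\langle g_f,(1-P^2)\Gamma(P)g_{\mathbf u}\rangle$ for $f\in\mathcal S$, where

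$$\Gamma(p)=\sum_{j\ge0}v_j\sum_{k=0}^{j}(-1)^k\binom\alpha kp^{j-k}.$$

Condition (5) says that $\Gamma(1)=1$. Hence $\{1-\Gamma(p)\}^2\le C(1-p^2)$ on $[0,1]$. By Cauchy–Schwarz, $|\mathbf u'|^2$ is at most a constant times the left side of (A.5). ■

Write $\dot b_i=\nabla^\alpha b(i/n)$ and $\hat v(\omega)=\sum_jv_je^{\mathrm ij\omega}$.

**Lemma A.4** *(i) Always $\sum_{\alpha\ell<i\le n}\dot b_i^2\le n\kappa^{2\alpha}L^2$.*

*(ii) Let $|j|\le q$. If $b\in\mathcal B_{\rm det}$, or if $b\in\mathcal B_D$ and $(j+1)\kappa\le D$, then*

$$E\Big|\sum_{i\in I_k}e_{i-j\ell}\dot b_i\Big|^2\le Cn\,(J\kappa^{2\alpha}+n\kappa^{2\alpha+1}/\eta)\log^5n.$$

*This is $o(n)$ if $\kappa=O(n^{-2/(4\alpha+1)})$, and $O(n\eta^{-1}\log^5n)$ if $\kappa=O(n^{-1/(2\alpha+1)})$.*

*(iii) If $b\in\mathcal B_{\rm det}$ and $\mathbf x$ is nonrandom, then*

$$E\Big(\sum_{i\in I_k}\dot b_i\sum_jv_j\mathbf x^Te_{i-j\ell}\Big)^2\le n^2\kappa^{2\alpha+1}L^2|\mathbf x|^2\sup|\hat v|^2.$$

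**Proof.** (i) Let $S$ be the density of a sum of $\alpha$ independent uniform variables on $[0,\kappa]$. Then $\dot b_i=\kappa^\alpha\int S(i/n-t)b^{(\alpha)}(t)dt$. Apply Jensen's inequality and use $\sum_{i\in\mathbb Z}S(i/n-t)=n$ a.e.

(ii) The variable $\dot b_i$ is determined by the path up to index $i-(j+1)\ell$, given which $e_{i-j\ell}$ is centered. So summands at least $\ell$ apart are orthogonal. Cut $I_k$ into blocks of length $\ell$. The second moment is at most three times the sum of the second moments of the block sums. On $\mathcal G$, (A.3) bounds a squared block sum by $C(J+\ell/\eta)\log^5n$ times the sum of the $\dot b_i^2$ in the block. Off $\mathcal G$ use the polynomial bound on $\phi$. Now apply (i). The last assertions follow from B4 and $\kappa^{2\alpha+1}/\eta=\kappa^{2\alpha+1/2}N^{-1/2}$.

(iii) Rewrite the sum as $\sum_iy_i\mathbf x^Te_i$. Parseval's identity gives $\sum y_i^2\le\sup|\hat v|^2\sum\dot b_i^2$. Within a residue class modulo $\ell$ the $\mathbf x^Te_i$ are orthogonal, with variance $|\mathbf x|^2$. Apply Cauchy–Schwarz over the $\ell$ classes, and then (i). ■

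Call the lag *admissible* in any of the following cases:

- (A) $\kappa=O(n^{-1/(2\alpha)})$;
- (B) the class is $\mathcal B_D$ and $\kappa\le D$;
- (C) the class is $\mathcal B_{\rm det}$ and $\kappa=O(n^{-1/(2\alpha+1)})$.

Let $f^J\in\mathcal S$ be the truncated cosine series of $f$. Since $\beta\ge1$, we have $\|f-f^J\|_2\le C/J$. Together with the usual kernel bias bound, this gives

$$\Lambda(f)-\mathbf u^Tf^J=O(r_n^0).\tag{A.6}$$

**Lemma A.5** *Let the lag be admissible and $k\in\{K-1,K\}$. Let $|\zeta|\le1$, where $\zeta$ depends only on the $\Xi_i$ with $i$ in the intervals after $I_k$. Then*

$$EI_{\mathcal G}\{\zeta^T(\hat f_k-f^J)\}^2\le Cn/n_k^2.\tag{A.7}$$

*Moreover $\hat f_K-f^J=\mathbf G+\mathbf B$, where $\mathbf B$ is determined by the path and $\mathbf G$ is conditionally centered Gaussian. On $\mathcal G$ the conditional covariance of $\mathbf G$ has norm at most $C/n$. The bound (A.7) holds for $\mathbf B$, and $EI_{\mathcal G}|\mathbf B|^2\le C\log^5n/(n\eta)$.*

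**Proof.** By (4), $\hat f_l-f^J=A_l(\hat f_{l-1}-f^J)+\mathbf S_l$, where

$$A_l=\mathbf I-n_l^{-1}\sum_{I_l}e_i\nabla^\alpha\phi_i^T,\qquad\mathbf S_l=n_l^{-1}\sum_{I_l}e_i\{\sigma\nabla^\alpha\varepsilon_i+\nabla^\alpha g_{f-f^J}(Z_i)+\dot b_i\}.$$

On $\mathcal G$, (3) and (A.4) give $\|A_l\|\le C\log^{-3}n$ and $\|n_l^{-1}\sum e_ie_i^T\|\le2$. Hence, on $\mathcal G$, the noise part of $\mathbf S_l$ has conditional covariance of norm at most $C/n_l$. The approximation part has mean squared norm $O(J^{-2})$ there.

The trend part has mean squared norm $O(n/n_l^2)$ on $\mathcal G$ in cases (A) and (B), by Lemma A.4(i) and (ii) respectively. In case (C), Lemma A.4(iii) gives this bound in each nonrandom unit direction. It extends to directions of norm at most one that are determined by later intervals. Indeed, the two pieces of path are more than one time unit apart, so by B1 their joint law is at most $C$ times the product of their laws.

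Now expand

$$\hat f_k-f^J=-A_k\cdots A_1f^J+\sum_{l\le k}A_k\cdots A_{l+1}\mathbf S_l.$$

On $\mathcal G$ the first term is smaller than any power of $1/n$. The vector $(A_k\cdots A_{l+1})^T\zeta$ is determined by the intervals after $I_l$. Set it to zero when its norm exceeds $(C\log^{-3}n)^{k-l}$, which changes nothing on $\mathcal G$. Minkowski's inequality and $n/n_l\le2\log^2n$ give (A.7), separately for each of the three parts.

Let $\mathbf G$ collect the noise parts. The remaining bounds follow by the same summation, using Lemma A.4(ii) for $|\mathbf B|$ in case (C). ■

Write $1_+$ for the indicator of $[0,\infty)$, and $\|\cdot\|_A$ for the norm of $L_2(A)$.

**Lemma A.6** *Let either $c=c_\alpha/(2\alpha)$, $\bar D=0$ and $A=\mathbb R$, or $c=c_\alpha$, $\bar D\ge0$ and $A=[\bar D,\infty)$. Let $\delta>0$.*

*(i) There is a smooth $F$, equal to $1_+$ outside a compact set, with $\|1_+-F\|_2^2+\|F^{(\alpha)}\|_2^2\le c+\delta$. In the second case $F$ vanishes on $(-\infty,0]$.*

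*(ii) For each $\lambda>0$ there is $w\in C_c^\infty(\mathbb R)$ with $w^{(\alpha-1)}(0)=1$ and*

$$\|w^{(\alpha)}\|_2^2+\lambda^{-2\alpha}\|w\|_A^2\le(\bar D+c\lambda)^{-1}+\delta.$$

*If $\bar D>0$, there is also $w\in C_c^\infty(-\infty,\bar D)$ with $w^{(\alpha-1)}(0)=1$ and $\|w^{(\alpha)}\|_2^2\le1/\bar D+\delta$.*

**Proof.** It suffices to construct functions with $\alpha$ square integrable derivatives. Truncation, small translations and mollification then give smooth ones. Rescaling turns a value $1/c$ at $\lambda=1$ into $1/(c\lambda)$.

In the first case, let $F'$ and $w$ have Fourier transforms $(1+\omega^{2\alpha})^{-1}$ and $(\mathrm i\omega)^{\alpha-1}(1+\omega^{2\alpha})^{-1}$. Then $\|1_+-F\|_2^2+\|F^{(\alpha)}\|_2^2$, $\|w\|_2^2+\|w^{(\alpha)}\|_2^2$ and $|w^{(\alpha-1)}(0)|$ all equal

$$\frac1{2\pi}\int\frac{\omega^{2\alpha-2}}{1+\omega^{2\alpha}}\,d\omega=\frac{c_\alpha}{2\alpha}.$$

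Normalizing $w$ proves the claim.

In the second case, let $y_j=\mathrm i\,e^{\mathrm i(2j-1)\pi/(2\alpha)}$, $1\le j\le\alpha$. These are the roots of $1+(-1)^\alpha y^{2\alpha}$ in the left half-plane. Let $\chi$ solve $\prod_j(1-y_j^{-1}\partial)\chi=0$ on $[0,\infty)$, with $\chi(0)=1$ and $\chi^{(k)}(0)=0$ for $0<k<\alpha$. Integrating the equation gives $\int_0^\infty\chi=-\sum_jy_j^{-1}=c_\alpha$. Also $(-1)^\alpha\chi^{(2\alpha)}=-\chi$, so integration by parts gives

$$\int_0^\infty\{\chi^2+(\chi^{(\alpha)})^2\}=(-1)^\alpha\chi^{(2\alpha-1)}(0)=\int_0^\infty\chi=c_\alpha.$$

Hence $F=(1-\chi)1_+$ proves (i). Further, $w_0=(-1)^\alpha\chi^{(\alpha)}/c$ has $w_0^{(\alpha-1)}(0)=1$ and $\int_0^\infty\{w_0^2+(w_0^{(\alpha)})^2\}=1/c$.

Put $y=c\lambda/(\bar D+c\lambda)$. On $[\bar D,\infty)$ take $w(t)=y\lambda^{\alpha-1}w_0\{(t-\bar D)/\lambda\}$. Extend it to $[0,\bar D]$ with $w^{(\alpha-1)}$ linear and equal to 1 at zero. These two pieces cost

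$$\frac{y^2}{c\lambda}+\frac{\bar D}{(\bar D+c\lambda)^2}=\frac1{\bar D+c\lambda}.$$

Continue $w$ to the left by its Taylor polynomial of degree $\alpha-1$, cut off smoothly at scale $S$. This costs $O(1/S)$, since $w$ itself is not penalized there. The choice $y=0$ gives the last assertion. ■

### Proof of main results

The lower bounds rest on two constructions, both valid for $1\le N\le n$. Fix a nonzero vector $f^\circ$ of cosine polynomials and put $g=g_{f^\circ}$. Since $\rho_n\le n^{-1/4}$, the vector $rf^\circ$ lies in the Hölder ball for $r=O(\rho_n)$ and large $n$.

For $\mathcal B_{\rm ant}$ set $(c,D)=(c_\alpha/(2\alpha),0)$, and for $\mathcal B_D$ set $c=c_\alpha$. Write $\Theta_n=\Theta_n(c,D)$, and note that $\Theta_n/N\asymp\rho_n^2$.

**Lemma A.7** *Fix $0<\vartheta<1$ and let $r^2=\vartheta\Theta_n/\{N\mathcal E(g)\}$. The class, $\mathcal B_{\rm ant}$ or $\mathcal B_D$, contains a trend $b$ for which $W=\sigma^{-2}\sum_i\{rg(Z_i)-b(i/n)\}^2$ satisfies*

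$$P(W>\vartheta^{1/2}z_\gamma^2)\le2\vartheta^{1/4}.$$

*This probability tends to zero if $N\to\infty$ and $N\kappa_n=O(1)$.*

**Proof.** By Lemma A.6(i), choose $F$ with $m_0+m_1\le c\vartheta^{-1/4}$, where $m_0=\|1_+-F\|_2^2$ and $m_1=\|F^{(\alpha)}\|_2^2$. Let $y,\lambda>0$ solve

$$y(D+\lambda m_0)=a_n^2,\qquad y\lambda^{1-2\alpha}m_1=L^2.$$

Then $\lambda=O(n^{-1/(2\alpha)})$. Also $a_n^2+L^2\lambda^{2\alpha}=y\{D+\lambda(m_0+m_1)\}$, so $y\ge\vartheta^{1/4}\Theta_n$ and $r^2N\mathcal E(g)\le\vartheta^{3/4}y$. Put $F_n(s)=F\{(s-D)/\lambda\}$ and

$$\tilde b(t)=r\int g(Z(N(t-s)))\,dF_n(s).$$

This depends on the path only as the class allows. Let $\tilde W$ be $W$ computed with $\tilde b$. Inequality (A.1), applied to $1_+-F_n$ and to $F_n^{(\alpha)}$, gives

$$E\tilde W\le\vartheta^{3/4}z_\gamma^2,\qquad E\int_0^1(\tilde b^{(\alpha)})^2\le\vartheta^{3/4}L^2.$$

Let $b=\tilde b$ until $\int_0^t(\tilde b^{(\alpha)})^2$ reaches $L^2$, and continue with $b^{(\alpha)}=0$. Then $b$ is in the class, and Markov's inequality gives the first claim.

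Since $g$ is Lipschitz, B1 gives $E\{g(Z(u))-g(Z(0))\}^4\le Cu^2$. The stationary processes $\sqrt n\{rg(Z(Nt))-\tilde b(t)\}$ and $\tilde b^{(\alpha)}(t)$ therefore have bounded fourth moments. If $N\kappa_n=O(1)$, each of their values depends on a piece of path of bounded length. Exponential decay of correlations then shows that $\tilde W$ and $\int_0^1(\tilde b^{(\alpha)})^2$ have variance $O(1/N)$. Chebyshev's inequality gives the second claim. ■

Condition on the path. Every test between the parameters $(rf^\circ,-b)$ and $(-rf^\circ,b)$ then has error probabilities adding up to at least

$$2E\Phi(-\sqrt W).\tag{A.8}$$

The same bound holds between $(rf^\circ,-b)$ and $(0,0)$.

**Lemma A.8** *Fix $0<\delta<1$. There is a Gaussian prior on $b$, independent of $Z$, that leaves $\mathcal B_{\rm det}$ only on a negligible event and has the following property. Given the path, the model $f=rf^\circ$ with $b$ integrated out is a Gaussian shift in $r$, whose information $\mathcal I$ satisfies*

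$$E\mathcal I\le\frac{1+o(1)}{1-\delta}\,\frac{\alpha+1}{\pi\alpha}\,\frac{nN\mathcal E(g)}{\sigma^2\Omega_n}.$$

**Proof.** Let $\varphi_0=1$ and $\varphi_k(t)=\sqrt2\cos[\pi k\{t-1/(2n)\}]$, $1\le k<n$. These are orthonormal for the uniform law on the points $i/n$. Put $k_0=(1-\delta)\Omega_n/\pi$ and $b=\sum_{k\le k_0}\zeta_k\varphi_k$. Here the $\zeta_k$ are independent centered normal variables with variances

$$s_0=1,\qquad s_k=(\sigma^2/n)\{(k_0/k)^{\alpha+1}-1\}_+.$$

Orthogonality, and Cauchy–Schwarz on an interval of length $1/(2n)$, give

$$\int_0^1(b^{(\alpha)})^2\le(1+k_0/n)\sum_k(\pi k)^{2\alpha}\zeta_k^2.$$

The sum is a weighted chi-square variable with weights $O(1/k_0)$. Its mean tends to $(1-\delta)^{2\alpha+1}L^2$. So the constraint fails with probability at most $e^{-c'k_0}$ for some $c'>0$.

With $g_k=n^{-1}\sum_i\varphi_k(i/n)g(Z_i)$, we have $\mathcal I=\sum_{k<n}g_k^2/(\sigma^2/n+s_k)$. For $k\ge1$ apply (A.1) to $\chi(t)=n^{-1}\sum_{1\le i\le \min(nt,n)}\varphi_k(i/n)$. Summing the cosines gives

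$$Eg_k^2\le\frac{N\mathcal E(g)}{4n^2\sin^2\{\pi k/(2n)\}}=N\mathcal E(g)\{(\pi k)^{-2}+O(n^{-2})\}.$$

The term $k=0$ of $\mathcal I$ is bounded. Finally,

$$\sum_{k\ge1}(\pi k)^{-2}\min\{1,(k/k_0)^{\alpha+1}\}\sim\frac{\alpha+1}{\alpha\pi^2k_0}.\qquad\blacksquare$$

**Proof of Theorem 1.** The lag $\ell=\lfloor n\min(\kappa_n,1/N)\rfloor$ is admissible, and $1/(n\eta^2)\asymp\rho_n^2+1/n$. Use the estimator $\mathbf u^T\hat f_K$. By Lemmas A.3 and A.5 and (A.6), its mean squared error on $\mathcal G$ is $O\{(r_n^0)^2+\rho_n^2\}$. Chebyshev's inequality gives the upper bound.

For the lower bound take $\Lambda(f^\circ)=1$. The sign of an estimator with radius less than $r$ distinguishes $f=rf^\circ$ from $f=-rf^\circ$ with both errors at most $\gamma$. This is impossible when $r$ is a small enough multiple of $\rho_n$. For $\mathcal B_{\rm ant}$ and $\mathcal B_D$, use Lemma A.7 with small $\vartheta$ and (A.8). For $\mathcal B_{\rm det}$, Lemma A.8 bounds the sum of the errors below by $2E\Phi(-r\sqrt{\mathcal I})-o(1)$, with $E\mathcal I=O(\rho_n^{-2})$.

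For the term $r_n^0$ take $b=0$. Perturb a constant coefficient by a small multiple of $n^{-1/2}$, or a varying one by a bump of width $h$ and height a small multiple of $h^\beta$. The Kullback–Leibler divergence is $n\langle g_f,g_f\rangle/(2\sigma^2)$, which can be made as small as we please. ■

**Proof of Theorem 2.** *Lower bounds.* Choose $f^\circ$ with $\Lambda(f^\circ)=1$ and $\mathcal E(g)$ arbitrarily close to $1/R$.

In (a) and (b) we have $N\to\infty$ and $N\kappa_n\to0$. By Lemma A.7, (A.8) is at least $2\Phi(-\vartheta^{1/4}z_\gamma)-o(1)$, which eventually exceeds $2\gamma$. Hence $r_n^2\ge\vartheta\Theta_n/\{N\mathcal E(g)\}$ for large $n$. Let $\vartheta\uparrow1$.

In (c) use the prior of Lemma A.8 and an independent $r\sim N(0,\rho_n^2\log n)$. By Jensen's inequality the Bayes risk is at least

$$\{(\rho_n^2\log n)^{-1}+E\mathcal I\}^{-1}.$$

Estimators may be taken bounded, and the prior leaves the parameter set only on a negligible event. So the minimax risk is at least this quantity minus $o(\rho_n^2)$. Let $\delta\downarrow0$.

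*Expansion of the estimator.* Fix a filter and an admissible lag with $\kappa\asymp\kappa_n$. By Lemma A.3, $|\mathbf u|^2\sim R/(N\kappa)\asymp n\rho_n^2$. Put

$$\zeta=\mathbf u-n_K^{-1}\sum_{I_K}(\psi_i+\mathbf u'^Te_i)\nabla^\alpha\phi_i.$$

It has mean zero by the definition of $\mathbf u'$, so $|\zeta|\le C|\mathbf u|\log^{-3}n$ on $\mathcal G$. Before clipping,

$$\hat\Lambda-\mathbf u^Tf^J=\zeta^T(\hat f_{K-1}-f^J)+\mathbf u'^T\mathbf S_K+n_K^{-1}\sum_{I_K}\psi_i\{\nabla^\alpha g_{f-f^J}(Z_i)+\sigma\nabla^\alpha\varepsilon_i+\dot b_i\}.$$

On $\mathcal G$, the first term is $O(\rho_n/\log n)$ in $L_2$ by Lemma A.5. The second is $o(\rho_n)$, by Lemma A.3 and the bound on $\mathbf S_K$ in the proof of Lemma A.5. The approximation term is $O(|\mathbf u|/J)$. With (A.6) we obtain, in $L_2$ on $\mathcal G$,

$$\hat\Lambda-\Lambda(f)=\frac\sigma{n_K}\sum_{I_K}\psi_i\nabla^\alpha\varepsilon_i+\frac1{n_K}\sum_{I_K}\psi_i\dot b_i+o(\rho_n).\tag{A.9}$$

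Given the path, the first sum is centered Gaussian. Its variance is a fixed linear combination of the sums $\sum\psi_i\psi_{i+k\ell}$, $|k|\le\alpha$. The $e_{i-j\ell}$ are orthogonal for distinct $j$, so on $\mathcal G$, (A.4) shows that the first term has variance

$$\{1+o(1)\}\frac{\sigma^2|\mathbf u|^2}nV(v),\qquad V(v)=\frac1{2\pi}\int_{-\pi}^\pi|\hat v(\omega)|^2|1-e^{\mathrm i\omega}|^{2\alpha}d\omega.\tag{A.10}$$

Here $V(v)$ is the sum of the squared $\alpha$-th differences of $v$.

*Upper bounds in (a) and (b).* Let $B(v)=\sum v_j^2$, summed over all $j$ in (a), and over the $j$ with $(j+1)\kappa>D$ in (b). By Lemma A.4(ii), the omitted $j$ contribute $o(\rho_n)$ to (A.9). By Cauchy–Schwarz, (A.4) and Lemma A.4(i), the rest of the trend term is at most $\{1+o(1)\}|\mathbf u|L\kappa^\alpha B(v)^{1/2}$ in absolute value on $\mathcal G$. Therefore

$$r_n^2\le\{1+o(1)\}\frac R{N\kappa}\big\{a_nV(v)^{1/2}+L\kappa^\alpha B(v)^{1/2}\big\}^2.\tag{A.11}$$

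Passing to subsequences, assume that $D/\kappa_n\to\bar D$ and $L\kappa_n^\alpha/a_n\to\bar L\in(0,\infty]$. Take $w$ from Lemma A.6(ii), a small $\delta>0$, and the admissible lag $\ell=\lfloor\delta n\kappa_n\rfloor$. Let $v_j$ be proportional to $w(j\delta)$ and normalized by (5). As $\delta\downarrow0$, the normalizing factor is asymptotic to $(-\delta)^{1-\alpha}$. Riemann sums then give, as $n\to\infty$ and afterwards $\delta\downarrow0$,

$$V(v)/\delta\to\|w^{(\alpha)}\|_2^2,\qquad\delta^{2\alpha-1}B(v)\to\|w\|_A^2.$$

If $\bar L<\infty$, then (A.11) and Cauchy–Schwarz yield

$$\limsup\frac{N\kappa_nr_n^2}{Ra_n^2}\le\big(\|w^{(\alpha)}\|_2+\bar L\|w\|_A\big)^2\le(1+\bar L^2\lambda^{2\alpha})\big(\|w^{(\alpha)}\|_2^2+\lambda^{-2\alpha}\|w\|_A^2\big).$$

By Lemma A.6(ii), the left side is at most $\inf_\lambda(1+\bar L^2\lambda^{2\alpha})/(\bar D+c\lambda)$. This is the limit of $\kappa_n\Theta_n/a_n^2$, as required.

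If $\bar L=\infty$, then $\kappa_n=D$ eventually, $\bar D=1$ and $\Theta_n\sim a_n^2/D$. Take $w$ supported in $(-\infty,1)$, with $\|w^{(\alpha)}\|_2^2$ close to 1. Then $B(v)=0$ for small $\delta$, and (A.11) again gives the claim.

*Upper bound in (c).* Take $\ell=\lfloor\delta n/\Omega_n\rfloor$. The two sums in (A.9) are orthogonal on $\mathcal G$, and clipping controls the error off $\mathcal G$. By (A.10) and Lemma A.4(iii), the risk is at most

$$\{1+o(1)\}\frac{\sigma^2R\,\Omega_n}{nN\delta}\Big\{V(v)+\frac{(\alpha+1)\delta^{2\alpha+1}}{\pi\alpha(2\alpha+1)}\sup|\hat v|^2\Big\}.\tag{A.12}$$

With $s=|1-e^{\mathrm i\omega}|$, consider

$$\hat v(\omega)=A_\delta\{(1-e^{\mathrm i\omega})/s\}^{\alpha-1}\min\{1,(\delta/s)^{\alpha+1}\}.$$

Condition (5) reads $(2\pi)^{-1}\int\hat v(\omega)(1-e^{-\mathrm i\omega})^{\alpha-1}d\omega=1$. It gives, as $\delta\downarrow0$,

$$A_\delta\sim\frac{\pi\alpha}{(\alpha+1)\delta^\alpha},\qquad V(v)\sim A_\delta^2\delta^{2\alpha+1}\frac{2\alpha+2}{\pi(2\alpha+1)}.$$

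The expression in large braces in (A.12) is then asymptotic to $\delta\pi\alpha/(\alpha+1)$. The Fejér means of $\hat v$ have real, finitely supported coefficients, converge in $L_2$, and do not exceed $A_\delta$ in modulus. After normalization they give filters whose value is at most this one plus an arbitrarily small amount. Letting $\delta\downarrow0$ completes the proof. ■

**Proof of Theorem 3.** Use the lag of Theorem 1, and put $r_*^2=(\eta^{-2}+\sqrt m)/n$. Then $r_*$ has the asserted order.

On $\mathcal S$ write $H=H^{\rm lo}+H^{\rm hi}$ according to the frequency split. By Lemma A.1, $H^{\rm lo}$ has Hilbert–Schmidt norm $O(1/\eta)$, while $H^{\rm hi}$ has norm $O(1)$ and rank $O(m)$. The squared Schatten 4-norm of $H$ is thus $O(\eta^{-2}+\sqrt m)$. Lemma A.5 gives $\|\Sigma\|\le(\operatorname{tr}\Sigma^2)^{1/2}\le Cr_*^2$ on $\mathcal G$, and

$$EI_{\mathcal G}\|H\mathbf B\|_2^2\le\frac C{n\eta^2}+\frac{C\log^5n}{n\eta}\le Cr_*^2.$$

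So $\mu=H(f^J+\mathbf B)$ satisfies $\|\mu-Hf\|_2=O_p(r_*)$. Given a path in $\mathcal G$, the statistic $V_n$ has mean $\|\mu\|_2^2$ and variance at most $C(r_*^4+r_*^2\|\mu\|_2^2)$. Under the hypothesis $Hf=0$. Under the alternative $\|Hf\|_2\ge r-Cm^{-\beta}\ge r-Cr_*$. Reject when $V_n>C_1r_*^2$. By Chebyshev's inequality, both errors are at most $\gamma$ if $C_1$, and then $r/r_*$, are large enough.

For the lower bound of order $\rho_n$, take $f_1^\circ$ nonconstant. Compare $f=0$ with $f=rf^\circ$ by Lemmas A.7 and A.8, as in the proof of Theorem 1.

For the classical term take $b=0$ and the other coefficients zero. Let $f_1$ be a sum of smooth mean-zero bumps on the $m$ cells, of height $\delta m^{-\beta}$ and with independent random signs. Let $\nu_j$ be the number of $X_{i1}$ in cell $j$. Given the path, the likelihood ratio against $f=0$ has second moment at most

$$\prod_j\cosh(C\delta^2m^{-2\beta}\nu_j)\le\exp\Big(C\delta^4m^{-4\beta}\sum_j\nu_j^2\Big).$$

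For $N\ge1$, B1 gives

$$E\sum_j\nu_j^2\le n+\frac{Cn}m\sum_{k=1}^n\{1+(k\Delta)^{-1/2}\}\le\frac{Cn^2}m.$$

The exponent therefore has mean $O(\delta^4)$. For small $\delta$, the total variation distance is less than $1-2\gamma$. Every such $f_1$ lies at distance of order $\delta n^{-2\beta/(4\beta+1)}$ from the constants, which proves the theorem. ■
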